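\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\calA}{\mathcal A}
\newcommand{\calB}{\mathcal B}
\newcommand{\calC}{\mathcal C}
\newcommand{\calF}{\mathcal F}
\newcommand{\calS}{\mathcal S}
\newcommand{\Cb}{C_{\mathrm{bias}}}
\newcommand{\Cg}{C_{\mathrm{grad}}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\erf}{erf}

\title{Sharp Bounds for Linear Regions on the Data Manifold}
\author{Claude}
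\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU network cuts the data manifold into pieces on which it is affine.
For a randomly initialized network of width $n$ and depth $L$, existing bounds on the density of these pieces are expressed through the number of neurons, $nL$.
We show that under He initialization this number can be replaced by $\Lambda=n\sqrt{\min(L,n)}$.
For Gaussian parameters we prove matching bounds in the other direction, up to depths exponential in the width.
On a compact $m$-dimensional manifold the boundaries of codimension $k$ have expected density of order $\Lambda^k$, the expected number of linear regions is of order $\Lambda^m$, and the expected geodesic distance to a boundary is of order $1/\Lambda$.
We compute the leading constants of the densities and of the region count when $L=o(n)$, and that of the codimension one density through the transition at $L\asymp n$.
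The proofs use an exact identity between the cells of a deep network and those of a random arrangement of flat hyperplanes.
\end{abstract}

\section{Introduction}

The number of affine pieces of a deep neural network (DNN) with ReLU activation is a standard measure of its expressivity.
For special weights it is exponential in the depth \citep{MPCB}.
For random weights, \citet{HRa,HRb} bound the density of the pieces by a polynomial in the number of neurons.

Data is often modeled as lying on a manifold of low dimension \citep{FMN}, and then only the pieces that meet the manifold matter.
\citet{TK} carry the average case analysis over to this setting.
They bound the density of linear boundaries from above and the geodesic distance to them from below, again through the number of neurons.
They leave open a lower bound on the number of regions.
The most precise results we know of since then are those of \citet{OH}, who find the leading term of the codimension one density for Gaussian networks of fixed depth on intervals and convex domains.
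These results do not describe networks whose depth grows with their width, and they determine the number of regions only in dimension one.

We determine the order of all three quantities jointly in the width $n$ and the depth $L$.
Each is governed by
\begin{equation}\label{eq:Lambda}
\Lambda=n\sqrt{\min(L,n)}.
\end{equation}
Our main result, Theorem \ref{thm:density}, replaces $nL$ by $\Lambda$ in the density bound of \citet{TK}, removes its gradient constant, and gains a factor that is small when the manifold has low dimension.
For Gaussian parameters the new bound is attained up to a constant.
In the Gaussian case we also count the linear regions on a manifold of any dimension, which supplies the missing lower bound.
Thus depth contributes through its square root until it reaches the width, and beyond that point it contributes at most a constant factor.

\section{Preliminaries and Background}

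We first fix the geometric setting, and then define the quantities of interest and recall what is known about them.
Appendix \ref{app:related} discusses further related work and the origin of the ideas we use.

\subsection{Data Manifold and Definitions}

The input space is $\R^d$.
The data manifold $M\subset\R^d$ is a compact connected smooth submanifold of dimension $1\le m\le d$, possibly with boundary.
We write $\dist_M$ for its geodesic distance, $d_M$ for its geodesic diameter, and $\vol_j$ for $j$-dimensional Hausdorff measure.
Integrals over $M$ are taken with respect to $\vol_m$.

\begin{definition}
Let $O$ be a $d\times m$ matrix whose columns form an orthonormal basis of the tangent space $T_xM$.
The Jacobian on $M$ of a $k\times d$ matrix $A$ is $\Jac_x(A)=\det(AOO^TA^T)^{1/2}$.
\end{definition}

We also put $\kappa_{m,k}=\vol_{m-k}(S^{m-k})/\vol_m(S^m)$, where $S^j$ is the unit $j$-sphere.

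\subsection{Linear Regions of Deep ReLU Networks}

Let $\sigma(t)=\max(t,0)$ and consider the network
\[
F(x)=W^{L+1}\sigma\big(b^L+W^L\sigma(\cdots\sigma(b^1+W^1x))\big),
\]
with $L$ hidden layers and $N$ hidden neurons in total.
The pre-activation of a neuron $z$, including its bias, is denoted by $z(x)$.

The boundary set $\calB_F$ consists of the points that have no neighborhood on which $F$ is affine.
Following \citet{HRa}, we split it by codimension.
Put $K_1=\calB_F$, let $\calB_{F,k}$ be the set of points of $K_k$ near which $K_k$ coincides with an affine subspace of codimension $k$, and put $K_{k+1}=K_k\setminus\calB_{F,k}$.
We study
\[
V_k=\vol_{m-k}(\calB_{F,k}\cap M),\quad
R=\#\{\text{components of }M\setminus\calB_F\},\quad
D(x)=\dist_M(x,\calB_F\cap M),
\]
where $1\le k\le m$, and $D(x)=d_M$ if $\calB_F$ misses $M$.
A curved manifold can enter the same linear region several times.
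We therefore also consider the number $R'\le R$ of components of $\R^d\setminus\calB_F$ that meet $M$.

Theorems 3.3 and 3.4 of \citet{TK} state that, with $x$ uniform on $M$,
\begin{equation}\label{eq:TK}
\frac{\E V_k}{\vol_m(M)}\le\binom Nk(2\Cg\Cb C_M)^k,
\qquad
\E D(x)\ge\frac{C_{M,\kappa}}{\Cg\Cb C_MN}.
\end{equation}
Here $\Cb$ bounds the bias densities and $C_{M,\kappa}$ depends on curvature.
The constant $C_M$ is the norm of an orthogonal projection onto a tangent space, and so equals one.
The gradient constant $\Cg$ is at least of order one under He initialization, and is bounded by $Ce^{CL/n}$ at width $n$ using the work of \citet{HN}.

Our proofs compare $F$ with linear networks that have the same parameters.

\begin{definition}\label{def:mask}
For a set $J$ of neurons, replace $\sigma$ by the identity at the neurons in $J$ and by zero at the others.
Let $a_z^J$ be the pre-activation of $z$ in the resulting network, which is an affine function of $x$.
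For a sign vector $s\in\{-1,0,1\}^N$ and a set $I$ of neurons put
\begin{gather*}
\calC_s=\{x:\sign z(x)=s_z\text{ for all }z\},\qquad
\calC_s^J=\{x:\sign a_z^J(x)=s_z\text{ for all }z\},\\
H_I^J=\{x:a_z^J(x)=0\text{ for all }z\in I\}.
\end{gather*}
A \emph{cell} is a nonempty $\calC_s$ for which $s$ has no zero entry.
A set of neurons is \emph{live} if it meets every hidden layer.
A point or a cell is live if the set of neurons that are strictly positive there is live.
\end{definition}

Throughout, $\xi$ is a uniformly random set of neurons, independent of the parameters.
We abbreviate $H_I=H_I^\xi$ and $H_z=H_{\{z\}}$.

\section{Linear Regions on the Data Manifold}

We use three increasingly specific assumptions, stated in full in Appendix \ref{app:assume}.
Assumption A1 is a sign symmetry of the parameters.
Assumption A2 is He initialization at width $n$ with a general symmetric weight law $\mu$.
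Assumption A3 is its Gaussian case with bias variance $\sigma_b^2$, for which we put $\gamma=\sqrt{2/d}/\sigma_b$.

The zero set of a deep neuron is bent, whereas each $H_z$ is flat.
Our first result says that the expectation of a sum over cells does not detect the difference.

\begin{theorem}\label{thm:flat}
Assume A1. For every set $I$ of neurons and every nonnegative measurable function $\phi$ of a polyhedron and a set of neurons,
\begin{equation}\label{eq:flat}
\E\sum_{s:\,s^{-1}(0)=I}\phi\big(\calC_s,\,s^{-1}(1)\big)
=\E\sum_{s:\,s^{-1}(0)=I}\phi\big(\calC_s^\xi,\,\xi\setminus I\big).
\end{equation}
Moreover, for $1\le k\le m$,
\begin{equation}\label{eq:sandwich}
\sum_{|I|=k}\E\big[\vol_{m-k}(M\cap H_I)\,\one_{\xi\setminus I\text{ live}}\big]
\le\E V_k\le\sum_{|I|=k}\E\vol_{m-k}(M\cap H_I).
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:flat}.
One consequence is that $\E V_k$ is at most $\binom Nk$ times the supremum of the volumes of transversal flat sections of $M$ of codimension $k$.
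For a circle this reads $\E V_1\le2N$, whatever the depth and the scales of the weights and biases.
Under He initialization much more is true, and this is our main theorem.

\begin{theorem}\label{thm:density}
Let $1\le k\le m$. Under A2, for all $n$ and $L$,
\[
\frac{\E V_k}{\vol_m(M)}\le C\Big(\Cb\sqrt{\tfrac md}\;\Lambda\Big)^k,
\]
where $C$ depends only on $k$ and $\mu$.
Under A3, if $n\ge n_0$ and $L\le2^{n/2}$, then
\[
\frac{\E V_k}{\vol_m(M)}\ge\frac{c}{(1+\rho^2)^k}\Big(\Cb\sqrt{\tfrac md}\;\Lambda\Big)^k,
\qquad \rho=\gamma\max_{x\in M}|x|,
\]
where $c>0$ and $n_0$ depend only on $k$.
\end{theorem}

Up to a constant depending on $k$ and $\mu$, the upper bound improves on \eqref{eq:TK} by a factor of at least $(Ld/m)^{k/2}$.
It also stays bounded as $L\to\infty$.
If $M\subset[-1,1]^d$ then $\rho\le\sqrt2/\sigma_b$, so for fixed $\sigma_b$ the two bounds match in $n$, $L$, $m$ and $d$ simultaneously.
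A lower bound needs some restriction on the depth, since in a long enough network some layer has only negative parameters and makes $F$ constant.
The proof is in Appendix \ref{app:density}.
We next pass from boundaries to the regions themselves.

\begin{theorem}\label{thm:regions}
Assume A3 and $L\le2^{n/2}$. Then
\[
c\Lambda^m\le\E R'\le\E R\le C\Lambda^m,
\qquad
|\E R-\E V_m|\le C\Lambda^{m-1},
\]
where $c,C>0$ depend only on the rescaled manifold $\gamma M\subset\R^d$.
The bound $\E R\le C\Lambda^m$ holds for every $L$.
\end{theorem}

The topology of $M$ therefore affects only the lower order terms of $\E R$.
The proof is in Appendix \ref{app:regions}.
Our estimates for the distance, proved in Appendix \ref{app:dist}, hold at every point of $M$.

\begin{theorem}\label{thm:dist}
Let $x\in M$. Under A2, for all $n$ and $L$,
\[
\E D(x)\ge c\min\Big(d_M,\frac1{\Cb\Lambda}\Big),
\]
where $c>0$ depends only on $\mu$.
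Under A3, if $L\le2^{n/2}$, then $\PP(D(x)>t)\le C(\Lambda t)^{-p}$ for all $t>0$ and $p\ge1$, where $C$ depends only on $p$ and $\gamma M$.
In particular $\E D(x)\le C/\Lambda$.
\end{theorem}

Finally we identify leading constants.
We measure inputs in the unit that makes $\gamma=1$, which amounts to replacing $M$ by $\gamma M$.
Let $\Gamma$ be a $k\times d$ standard Gaussian matrix and $\varphi_l$ the density of $\mathcal N(0,l)$, and define
\[
\psi_{l_1,\dots,l_k}(x)=\E\Big[\Jac_x(\Gamma)\prod_{i=1}^k\varphi_{l_i}\big((\Gamma x)_i\big)\Big].
\]

\begin{theorem}\label{thm:const}
Assume A3 with $\gamma=1$, fix $M$, and let $n\to\infty$ with $L=L(n)$.
\begin{enumerate}
\item[(a)] If $L=o(n)$, then $\E R\sim\E V_m$ and, for $1\le k\le m$,
\[
\E V_k\sim\frac{n^k}{k!}\sum_{l_1,\dots,l_k=1}^L\int_M\psi_{l_1,\dots,l_k}(x)\,dx.
\]
\item[(b)] If $L\to\infty$ and $L\le2^{n/2}$, then
\[
\E V_1\sim\kappa_{m,1}\vol_m(M)\sqrt{\frac{8\pi}5}\;n^{3/2}\erf\bigg(\sqrt{\frac{5L}{8n}}\bigg).
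\]
\end{enumerate}
\end{theorem}

For fixed $L$, $k=1$ and flat $M$, part (a) is due to \citet{OH}.
The proof is in Appendix \ref{app:const}.

\subsection{Intuition For Theoretical Results}

He initialization keeps the mean square of $\nabla z(x)$ constant from layer to layer.
It preserves the contribution of each bias in the same way, so a neuron in layer $l$ carries an accumulated offset of size $\sqrt l$.
Its slope is of order one, and so its zero set meets a given bounded set with probability of order $l^{-1/2}$.
Summing over the neurons gives $n\sqrt L$.
The bound \eqref{eq:TK} uses only the randomness of a neuron's own bias and misses this decay.

Once $l$ exceeds $n$, the mean square of the gradient is carried by rare events.
The typical slope decays exponentially in $l/n$, while new biases keep the offset from decaying.
The zero sets of these layers are far from the data, which explains the cutoff in \eqref{eq:Lambda}.

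\section{Examples}

We evaluate Theorem \ref{thm:const}(a) in three cases, with $\gamma=1$ and $L=o(n)$.

\subsection{Linear Regions on a 1D Curve}

For a curve with unit tangent $\tau(x)$, a Gaussian integral gives
\[
\E R\sim\frac n\pi\sum_{l=1}^L\int_M\frac{\sqrt{l+|x|^2-\langle x,\tau(x)\rangle^2}}{l+|x|^2}\,dx.
\]
Curves of the same length can thus have different counts.
At leading order the difference comes from their distance to the origin and their angle with the radial direction.

\subsection{Spheres of Varying Dimension}

Let $M$ be an $m$-sphere of radius $r$ centered at the origin.
Since $x\perp T_xM$, the variables $\Jac_x(\Gamma)$ and $\Gamma x$ are independent, and in every ambient dimension
\[
\E R\sim\frac2{m!}\bigg(n\sum_{l=1}^L\frac r{\sqrt{l+r^2}}\bigg)^m.
\]

\subsection{Growing Depth}

The quantity $\sqrt{l_1\cdots l_k}\,\psi_{l_1,\dots,l_k}(x)$ is bounded, and it tends to $\kappa_{m,k}$ uniformly on $M$ as $\min_il_i\to\infty$.
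If $L\to\infty$, only the volume of the manifold survives:
\[
\E R\sim\frac{2\vol_m(M)}{\vol_m(S^m)}\cdot\frac{(2n\sqrt L)^m}{m!}.
\]

\section{Discussion and Conclusions}

On a bounded data manifold, the complexity of a He initialized network depends on how its neurons are arranged.
For a fixed number $N$ of neurons and $L\le n$, a Gaussian network has of order $(N/\sqrt L)^m$ regions on the data, so the deeper network has fewer.

Our results concern initialization only.
They require symmetric biases, which \eqref{eq:TK} does not, and apart from Theorem \ref{thm:flat} they are proved for constant width.
The matching bounds and the region counts are proved for Gaussian parameters.
We have not identified the leading constant of $\E V_k$ for $k\ge2$ when $L$ is at least of order $n$.

\appendix

\section{Assumptions}\label{app:assume}

Each assumption below implies the previous one.
\begin{enumerate}
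\item[\textbf{A1:}] The weights and biases have a joint density. Their law is unchanged when the bias, the incoming weights and the outgoing weights of any one hidden neuron are all negated. The widths are arbitrary.
\item[\textbf{A2:}] All hidden layers have width $n$ and all parameters are independent. As in \citet{He}, each weight is $\sqrt{2/\text{fan-in}}$ times a variable with a fixed law $\mu$. This law is symmetric, and has a density, variance one and finite moments of all orders. Each bias has a symmetric density bounded by $\Cb$.
\item[\textbf{A3:}] A2 holds with $\mu=\mathcal N(0,1)$, all biases have law $\mathcal N(0,\sigma_b^2)$, and $\Cb=(2\pi\sigma_b^2)^{-1/2}$.
\end{enumerate}

Dividing $W^1$ and all biases by $\sigma_b$ divides all pre-activations by $\sigma_b$, and leaves $W^1$ with entries of variance $\gamma^2$.
In proofs under A3 we therefore replace $M$ by $\gamma M$ and take $W^1$ and all biases to be standard Gaussian.
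The ratio $V_k/\vol_m(M)$ for the original network is $\gamma^k$ times the normalized one, and $\gamma=2\sqrt{\pi/d}\,\Cb$.

\section{Additional Background}\label{app:background}

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.
The Betti numbers $\beta_i$ are taken over $\mathbb Z/2$, their sum is $\beta$, and their alternating sum is $\chi$.
We use the following known results.

\begin{enumerate}
\item[\textbf{B1:}] \emph{Coarea formula} \citep[Chapter 5]{KP}. For a $k\times d$ matrix $A$ with $k\le m$ and a measurable $f\ge0$,
\[
\int_{\R^k}\vol_{m-k}(M\cap A^{-1}y)f(y)\,dy=\int_Mf(Ax)\Jac_x(A)\,dx.
\]
\item[\textbf{B2:}] \emph{Marginal densities} \citep{RV,LPP}. If a random vector has independent coordinates with densities bounded by $K$, then its orthogonal projection onto any $k$-dimensional subspace has density bounded by $(\sqrt2K)^k$.
\item[\textbf{B3:}] \emph{Morse inequalities} \citep{Mil,Bra}. Let $X$ be a compact smooth submanifold of a Euclidean space, possibly with boundary. For almost every unit vector $v$, the number $\beta(X)$ is at most the number of critical points of $\langle v,\cdot\rangle$ on $X$ plus the number of critical points of its restriction to $\partial X$.
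\item[\textbf{B4:}] \emph{Removing a hypersurface.} Let $Y$ be a smooth hypersurface in a manifold $X$, both without boundary, with $Y$ closed in $X$. The Thom isomorphism gives $H_i(X,X\setminus Y)\cong H_{i-1}(Y)$. If $\beta(X)$ and $\beta(Y)$ are finite, the exact sequence of the pair then gives
\[
\beta_i(X\setminus Y)\le\beta_i(X)+\beta_i(Y),\qquad\chi(X\setminus Y)=\chi(X)+\chi(Y).
\]
\item[\textbf{B5:}] \emph{Bougerol's identity} \citep{Bou}. Let $B$ be a standard Brownian motion and $A_T=\int_0^Te^{2B_u}du$. Then $\sinh B_T$ has the law of $\sqrt{A_T}\,g$, with $g$ an independent standard Gaussian. Comparing densities at zero gives $\E A_T^{-1/2}=T^{-1/2}$.
\end{enumerate}

\section{Related Work}\label{app:related}

\citet{HRa,HRb} introduced the coarea approach to random ReLU networks.
It has been extended to maxout networks by \citet{TM} and to manifolds by \citet{TK}, and \citet{GEU} bound region densities along curves for general piecewise linear activations.
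In Euclidean space \citet{HRa} also give a lower bound on the boundary density, with a constant that deteriorates with depth.
The layerwise intensity on a line, in which the decay $l^{-1/2}$ is already visible, was computed at infinite width by \citet{KJK}.
\citet{OH} derive it from finite networks of fixed depth and extend it to the codimension one boundary in convex domains.
They allow unequal widths and general variances, which we do not.

\citet{HRb} conjectured that the expected number of regions in the whole input space is determined, to leading order, by the number of neurons.
\citet{Mon} reports a proof of such a formula.
Counts of this kind can also be approached through \eqref{eq:flat} with $\phi=\one_{\calC\ne\emptyset}$, and we claim no novelty for them.
We know that thesis only from its abstract, so its method may overlap with our proof of \eqref{eq:flat}.
Whole space counts are compatible with our theorems because deep layers place most of their boundaries far from any fixed bounded set.

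Several ingredients come from earlier work.
At a single input, the replacement of ReLU gates by independent fair bits through sign symmetry is due to \citet{HN}, as is the log-normal limit of variance $5L/n$ for squared gradient norms.
Theorem \ref{thm:flat} extends the first of these ideas from a point to a whole cell.
The exponential rate $5/8$ appears in the expected length of curves computed by \citet{HJR}.
Polynomial genericity and the rarity of inactive layers are used to compare activation boundaries with $\calB_F$ by \citet{HRa,HRb} and \citet{OH}.
Proposition \ref{prop:top} is a homological form of deletion and restriction for arrangements \citep{Zas}, and the integral in Proposition \ref{prop:betti} is a variant of Vitushkin's variations \citep{YC}.

\section{Proof Sketch}

With the gates frozen, negating the parameters around a neuron reverses the orientation of its hyperplane and moves no hyperplane.
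Averaging over these reversals proves Theorem \ref{thm:flat}.
The expected volume of $M\cap H_I$ is then controlled by a ratio of two Gram determinants, one for the slopes and one for the offsets.
We bound this ratio by $k$ scalar multiplicative random walks, which gives Theorem \ref{thm:density}.
For Theorem \ref{thm:regions} we show that regions and vertices are equally numerous, up to the Betti numbers of sections of positive dimension.
A bound on the probability that two points share a cell gives the lower bound on $R'$ and the tail bound in Theorem \ref{thm:dist}.
Theorem \ref{thm:const} follows by taking limits of the random walks.

\section{Proof of Theorem \ref{thm:flat}}\label{app:flat}

We begin with two deterministic facts.
\begin{enumerate}
\item[(i)] If $J=s^{-1}(1)$, then $\calC_s=\calC_s^J$, and $z=a_z^J$ on this set for every $z$.
\item[(ii)] If $J\setminus I=J'\setminus I$, then $H_I^J=H_I^{J'}$, and $a_z^J=a_z^{J'}$ on this set for every $z$.
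\end{enumerate}
In each case take $x$ in either of the two sets, and suppose that the two networks have the same pre-activations at $x$ up to layer $l$.
In (i) these have the signs prescribed by $s$.
In (ii) they vanish wherever the gates differ.
Hence the outputs of layer $l$ agree, and both facts follow by induction.

For $\epsilon\in\{\pm1\}^N$, apply the negation in A1 at each neuron with $\epsilon_z=-1$.
By induction over the layers this replaces $a_z^J$ by $\epsilon_za_z^J$, and so it replaces $\calC_s^J$ by $\calC^J_{\epsilon s}$.
For fixed $J$, the $2^{N-|I|}$ random sets $\calC_s^J$ with $s^{-1}(0)=I$ therefore have the same law.
For $J$ disjoint from $I$, let $s(J)$ be $0$ on $I$, $1$ on $J$ and $-1$ elsewhere.
By (i),
\[
\E\phi(\calC_{s(J)},J)=\E\phi(\calC^J_{s(J)},J)=2^{-(N-|I|)}\sum_{s:\,s^{-1}(0)=I}\E\phi(\calC_s^J,J).
\]
Now sum over $J$.
The set $\xi\setminus I$ is uniform among the sets disjoint from $I$, and $\calC_s^{\xi\setminus I}=\calC_s^\xi$ by (ii).
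This proves \eqref{eq:flat}.

To relate the sets $\calC_s$ to $\calB_F$, write $Z(x)=\{z:z(x)=0\}$.

\begin{proposition}\label{prop:generic}
Under A1 the following hold almost surely.
\begin{enumerate}
\item[(a)] For all $I$ and $J$, zero is a regular value of $(a_z^J)_{z\in I}$ on each of $\R^d$, $M$ and $\partial M$.
\item[(b)] The boundary of every live cell lies in $\calB_F$. Hence every live cell is a component of $\R^d\setminus\calB_F$.
\item[(c)] $\{x\text{ live}:|Z(x)|=k\}\subset\calB_{F,k}\subset\{x:|Z(x)|\ge k\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Condition on the weights, which determine the linear parts of the $a_z^J$.
The map from the biases to $(a_z^J(0))_z$ is linear and triangular with unit diagonal.
The constant terms thus have a joint density, and Sard's theorem applies.

(b) Let $F^J$ be the output of the network in Definition \ref{def:mask}.
The first coordinate of $\nabla F^J$ is a sum of distinct monomials in the weights, one for each path that picks a neuron of $J$ in every layer.
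The union of these paths is $J$ if $J$ is live, and is empty otherwise.
So if $J$ is live and $J'\ne J$, the two polynomials differ and $\nabla F^J\ne\nabla F^{J'}$ almost surely.

By (i) and (a), the cells are open and convex and their union is dense.
A boundary point of a cell therefore lies in the closure of another cell.
If the first cell is live, $F$ has different gradients on the two, so the point lies in $\calB_F$.

(c) Fix $x$, let $I=Z(x)$, and let $J$ be the set of neurons positive at $x$.
Near $x$ the neurons outside $I$ keep their signs, so there are constants $c_{zz'}$ and $c_{z'}$ with
\[
z=a_z^J+\sum_{z'\in I\text{ in an earlier layer}}c_{zz'}\sigma(z'),
\qquad
F=F^J+\sum_{z'\in I}c_{z'}\sigma(z').
\]
Thus $(z)_{z\in I}$ is obtained from $(a_z^J)_{z\in I}$ by a triangular homeomorphism of $\R^I$ that fixes zero.
This has two consequences near $x$.
First, $F$ is an affine function plus a function of $(a_z^J)_{z\in I}$, so $\calB_F$ and every $K_j$ are locally invariant under translations along $H_I^J$.
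Second, by (a), the functions $(z)_{z\in I}$ are part of a system of topological coordinates.

We show by induction that $K_j\subset\{|Z|\ge j\}$, with equality on the open set of live points.
For $j=1$ the inclusion is clear.
A live point with $Z\ne\emptyset$ lies on the boundary of a cell, which is live by continuity, so equality follows from (b).

Assume the claim for $j$.
If $x\in K_j$ and $|Z(x)|=j$, then near $x$ we have $K_j\subset\{|Z|\ge j\}=H_I^J$.
Translation invariance gives equality, so $x\in\calB_{F,j}$.
If $x$ is live and $|Z(x)|>j$, then in the above coordinates $K_j$ is a union of at least two coordinate subspaces of codimension $j$.
Were $K_j$ an affine subspace of codimension $j$ near $x$, invariance of domain would make each of them a neighborhood of $x$ in $K_j$, which is false.
So $x\in K_{j+1}$.
This completes the induction and also proves (c).
\end{proof}

By (a), both $M\cap\{|Z|>k\}$ and the sets $M\cap H_I$ with $|I|>k$ are null for $\vol_{m-k}$.
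Apply \eqref{eq:flat} to $\phi(\calC,J)=\vol_{m-k}(\calC\cap M)$, with and without the factor $\one_{J\text{ live}}$, and sum over $|I|=k$.
Part (c) then gives \eqref{eq:sandwich}. \qed

\section{Proof of Theorem \ref{thm:density}}\label{app:density}

In this section $c,C>0$ depend only on $k$, $\mu$ and the moment order $p\ge1$.

\subsection{Products of Layers}

We first describe how one layer changes the distance from a vector to a subspace.

\begin{proposition}\label{prop:layer}
Let $\Omega$ be an $n\times n'$ matrix with independent entries of law $\mu$.
Let $\widehat\Xi$ be an independent $n\times n$ diagonal matrix of independent fair bits, and obtain $\Xi$ from it by setting at most $k$ prescribed entries to zero.
Let $e\in\R^{n'}$ be a unit vector orthogonal to a subspace $\calS$ of dimension at most $k$.
Then $X=\frac2n\dist(\Xi\Omega e,\Xi\Omega\calS)^2$ satisfies
\begin{equation}\label{eq:up}
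\E X^p\le1+C/n,\qquad\E X^{1/2}\le1-c/n.
\end{equation}
If $\mu$ is Gaussian, then also
\begin{equation}\label{eq:low}
\E X\ge1-C/n,\qquad\PP(X<\tfrac12)\le Ce^{-cn},\qquad\E\max(X,\tfrac12)^{-p}\le1+C/n.
\end{equation}
\end{proposition}

\begin{proof}
We have $X\le\widehat X=\frac2n|\widehat\Xi\Omega e|^2$, which is the average of the $n$ independent variables $2\widehat\Xi_{ii}(\Omega e)_i^2$.
Each has mean one and second moment $2\E(\Omega e)_i^4\ge2$, so $\E(\widehat X-1)^2\ge1/n$.
The Marcinkiewicz--Zygmund inequality bounds all moments of $(\Omega e)_i$ uniformly in $e$.
A second application gives $\|\widehat X-1\|_p\le Cn^{-1/2}$.

For $p\ge2$ and $t\ge0$ we have $t^p\le1+p(t-1)+C(|t-1|^2+|t-1|^p)$.
This gives the first bound in \eqref{eq:up}, and Jensen's inequality covers $p<2$.
By Cauchy--Schwarz,
\[
\frac1n\le\E(\widehat X-1)^2\le\|\widehat X^{1/2}-1\|_2\,\|(\widehat X^{1/2}+1)(\widehat X-1)\|_2\le\frac C{\sqrt n}\|\widehat X^{1/2}-1\|_2.
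\]
Hence $\E\widehat X^{1/2}=1-\frac12\E(\widehat X^{1/2}-1)^2\le1-c/n$.

In the Gaussian case $\Omega e$ is independent of $\widehat\Xi$ and of the restriction of $\Omega$ to $\calS$.
Given these, $\frac n2(\widehat X-X)$ is chi-square with at most $2k$ degrees of freedom.
So $\E X\ge1-4k/n$, and Chernoff's bound gives
\[
\PP(X<\tfrac12)\le\PP(\widehat X<\tfrac34)+\PP(\widehat X-X>\tfrac14)\le Ce^{-cn}.
\]
The bounds on $\E X$ and $\E X^2$ give $\E(X-1)^2\le C/n$.
The last claim now follows from $\max(t,\frac12)^{-p}\le1-p(t-1)+C(t-1)^2$.
\end{proof}

A \emph{chain} is an adapted sequence $X_1,X_2,\dots$ in which, given the past, each term has the law of some $X$ in Proposition \ref{prop:layer}.
Chains will arise as the factors by which a squared distance changes from layer to layer.
If that distance is already zero, we take the next factor to be an independent variable of the same kind.
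For a chain define
\[
Y_l=\frac{X_1\cdots X_{l-1}}{\sum_{j=0}^{l-1}X_1\cdots X_j}=\bigg(\sum_{j=1}^l\frac1{X_j\cdots X_{l-1}}\bigg)^{-1},
\]
where empty products equal one and $1/0=\infty$.

\begin{proposition}\label{prop:chain}
Let $P$ be a product of $t\le n$ consecutive terms of a chain.
\begin{enumerate}
\item[(a)] $\|P\|_p\le C$.
\item[(b)] $\|Y_l^{1/2}\|_p\le C\min(l,n)^{-1/2}e^{-cl/n}$ for every $l\ge1$.
\item[(c)] Suppose that $\mu$ is Gaussian and the chain has at most $n$ terms. Let $\calA$ be the event that all of them are at least $\frac12$. Then $\PP(\calA^c)\le Ce^{-cn}$, $\|\one_\calA/P\|_p\le C$ and $\E(P-1)^2\le Ct/n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Parts (a) and (c) follow from \eqref{eq:up} and \eqref{eq:low} by successive conditioning and a union bound.
For the last claim of (c), these give $\E P^2\le1+Ct/n$ and $\E P\ge1-Ct/n$.

For (b), first let $l\le n$.
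The harmonic mean is at most the arithmetic mean, so $Y_l\le l^{-2}\sum_{j=1}^lX_j\cdots X_{l-1}$.
By (a), $\|Y_l\|_p\le C/l$.

Now let $l>n$.
Keeping only the terms $j>l-n$ in the second expression for $Y_l$ gives $\|Y_l\|_p\le C/n$ in the same way.
Keeping only the terms $j\le n$ gives $Y_l\le Y_nX_n\cdots X_{l-1}$, so by \eqref{eq:up}
\[
\E Y_l^{1/2}\le Cn^{-1/2}(1-c/n)^{l-n}.
\]
Thus $\Upsilon=(nY_l)^{1/2}$ satisfies $\E\Upsilon^p\le(\E\Upsilon)^{1/2}(\E\Upsilon^{2p-1})^{1/2}\le Ce^{-cl/n}$.
\end{proof}

\subsection{Slopes and Offsets}

Fix $I=\{z_1,\dots,z_k\}$, ordered so that the layers satisfy $l_1\ge\dots\ge l_k$.
By (ii) we may compute $H_I$ with the gates $\xi\setminus I$.
Let $\Xi_j$ be the diagonal indicator matrix of $\xi\setminus I$ in layer $j$, and let $u_{i,j}\in\R^n$ be the gradient of $a_{z_i}^{\xi\setminus I}$ with respect to $b^j$.
This vector is zero for $j>l_i$, it is the coordinate vector of $z_i$ for $j=l_i$, and
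\begin{equation}\label{eq:back}
u_{i,j}=\Xi_j(W^{j+1})^Tu_{i,j+1}\qquad(j<l_i).
\end{equation}
Let $U_j$ be the matrix with columns $u_{1,j},\dots,u_{k,j}$. Then
\begin{equation}\label{eq:HI}
H_I=\{x:U_1^TW^1x+\eta=0\},\qquad\eta=\sum_jU_j^Tb^j.
\end{equation}
The $U_j$ are measurable with respect to the $\sigma$-field $\calF$ generated by $\xi,W^2,\dots,W^L$, which is independent of $W^1$ and the biases.
Put
\[
G_j=U_j^TU_j,\qquad S=\sum_jG_j,\qquad w_I=\sqrt{\det G_1/\det S}.
\]

For a positive semidefinite $k\times k$ matrix $A$, define the pivots
\[
\pi_i(A)=\min\{v^TAv:v_i=1,\ v_{i+1}=\dots=v_k=0\}.
\]
If $A$ is a Gram matrix, $\pi_i(A)$ is the squared distance from the $i$th vector to the span of the earlier ones.
Consequently
\begin{equation}\label{eq:pivot}
\det A=\prod_i\pi_i(A),\qquad\pi_i(A)\le A_{ii},\qquad\pi_i(A+A')\ge\pi_i(A)+\pi_i(A').
\end{equation}

\begin{proposition}\label{prop:w}
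For each $i$, the numbers $\pi_i(G_j)$ with $j=l_i,l_i-1,\dots,1$ are the partial products $1,X_1,X_1X_2,\dots$ of a chain.
The same is true of the numbers $(G_j)_{ii}$.
Moreover $\det S\ge1$, and
\begin{equation}\label{eq:w}
\|w_I\|_2\le C\prod_{i=1}^k\min(l_i,n)^{-1/2}e^{-cl_i/n},
\qquad
\sum_{|I|=k}\|w_I\|_2\le C\Lambda^k.
\end{equation}
\end{proposition}

\begin{proof}
At $j=l_i$, each $u_{i',j}$ with $i'<i$ is either a different coordinate vector or lies in the range of $\Xi_j$.
Since $\Xi_j$ vanishes at $z_i$, it is orthogonal to $u_{i,j}$ in both cases.
So $\pi_i(G_{l_i})=(G_{l_i})_{ii}=1$.

For $j<l_i$, the recursion \eqref{eq:back} applies to each of the first $i$ columns, and the pair $(\Xi_j,W^{j+1})$ is independent of $U_{j+1},U_{j+2},\dots$.
Apply Proposition \ref{prop:layer} with $\Omega=\sqrt{n/2}\,(W^{j+1})^T$.
Take for $\calS$ the span of the $u_{i',j+1}$ with $i'<i$, and for $e$ the direction of the component of $u_{i,j+1}$ orthogonal to $\calS$.
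This gives $\pi_i(G_j)=X\pi_i(G_{j+1})$.
Taking $\calS=\{0\}$ treats the diagonal entries.

By \eqref{eq:pivot}, $\pi_i(S)\ge\sum_{j\le l_i}\pi_i(G_j)\ge1$, and
\[
w_I^2\le\prod_{i=1}^k\frac{\pi_i(G_1)}{\sum_{j\le l_i}\pi_i(G_j)}.
\]
The $i$th factor is the variable $Y_{l_i}$ of the $i$th chain.
H\"older's inequality and Proposition \ref{prop:chain}(b) with $p=2k$ give the first bound in \eqref{eq:w}.
The second follows because $n\sum_{l\le L}\min(l,n)^{-1/2}e^{-cl/n}\le C\Lambda$.
\end{proof}

\subsection{The Upper Bound}

Condition on $\calF$.
The vector $S^{-1/2}\eta$ is the image of the vector of all biases under a matrix with orthonormal rows.
By B2, $\eta$ has density at most $(\sqrt2\Cb)^k/\sqrt{\det S}$, and it is independent of $W^1$.
So B1 and \eqref{eq:HI} give
\[
\E[\vol_{m-k}(M\cap H_I)\mid\calF]\le\frac{(\sqrt2\Cb)^k}{\sqrt{\det S}}\int_M\E[\Jac_x(U_1^TW^1)\mid\calF]\,dx.
\]
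Distinct $k\times k$ minors of $W^1$ are uncorrelated, and each has second moment $k!(2/d)^k$.
If $O'$ consists of $k$ orthonormal columns, the Cauchy--Binet formula therefore gives
\[
\E[\det(U_1^TW^1O')^2\mid\calF]=k!(2/d)^k\det G_1.
\]
Again by Cauchy--Binet, $\Jac_x(U_1^TW^1)^2$ is a sum of $\binom mk$ such squared determinants.
Its conditional mean is thus at most $(2m/d)^k\det G_1$, and we obtain
\[
\E\vol_{m-k}(M\cap H_I)\le\big(2\Cb\sqrt{m/d}\big)^k\vol_m(M)\,\E w_I.
\]
Summing over $I$ and using \eqref{eq:sandwich} and \eqref{eq:w} proves the upper bound.

\subsection{The Lower Bound}

Assume A3, normalized as in Appendix \ref{app:assume}.
Given $\calF$, the matrix $U_1^TW^1$ has the law of $G_1^{1/2}\Gamma$, and $\eta$ is an independent $\mathcal N(0,S)$ vector.
Put $Q=G_1^{1/2}S^{-1}G_1^{1/2}$.
Since $G_1\preceq S$, we have $0\preceq Q\preceq\Id$.
Now B1 gives the exact formula
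\begin{equation}\label{eq:exact}
\E[\vol_{m-k}(M\cap H_I)\mid\calF]=w_I\int_Mh_x(Q)\,dx,
\end{equation}
where
\[
h_x(Q)=(2\pi)^{-k/2}\,\E_\Gamma\big[\Jac_x(\Gamma)e^{-\langle\Gamma x,Q\Gamma x\rangle/2}\big].
\]
By Gram--Schmidt, $\Jac_x(\Gamma)$ is a product of independent chi variables with $m,m-1,\dots,m-k+1$ degrees of freedom.
Multiplying their means gives $h_x(0)=\kappa_{m,k}\ge cm^{k/2}$.
We claim that
\begin{equation}\label{eq:h}
\kappa_{m,k}(1+|x|^2)^{-k}\le h_x(\Id)\le h_x(Q)\le\kappa_{m,k}.
\end{equation}
Only the first inequality needs an argument.
The weight $e^{-|\Gamma x|^2/2}$ has mean $(1+|x|^2)^{-k/2}$.
After normalization it makes the rows of $\Gamma$ independent centered Gaussians with covariance $(\Id+xx^T)^{-1}\succeq(1+|x|^2)^{-1}\Id$.
The mean of $\Jac_x(\Gamma)$ under this law is at least $(1+|x|^2)^{-k/2}$ times its original mean, and \eqref{eq:h} follows.

Let $\ell=\min(L,n)$ and suppose that $I$ lies in the first $\ell$ layers.
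By \eqref{eq:pivot}, $w_I^2\ge\prod_i\pi_i(G_1)/S_{ii}$.
Let $n\ge n_0(k)$.
Propositions \ref{prop:chain} and \ref{prop:w} and Markov's inequality show that, with probability at least $3/4$, we have $\pi_i(G_1)\ge c$ and $S_{ii}\le C\ell$ for every $i$.
Also
\begin{equation}\label{eq:deadprob}
\PP(\xi\setminus I\text{ is not live})\le L2^{k-n}\le2^{k-n/2},
\end{equation}
which is at most $1/4$.
Hence $\E[w_I\one_{\xi\setminus I\text{ live}}]\ge c\ell^{-k/2}$.
There are $\binom{n\ell}k\ge c(n\ell)^k$ such sets $I$.
Combining \eqref{eq:sandwich}, \eqref{eq:exact} and \eqref{eq:h} gives
\[
\E V_k\ge c(1+\rho^2)^{-k}m^{k/2}\Lambda^k\vol_m(M).
\]
Undoing the normalization completes the proof. \qed

\medskip
For later use, note that \eqref{eq:w}, \eqref{eq:exact}, \eqref{eq:h}, \eqref{eq:deadprob} and Cauchy--Schwarz give, for all $n$ and all $L\le2^{n/2}$,
\begin{equation}\label{eq:dead}
\sum_{|I|=k}\E\big[\vol_{m-k}(M\cap H_I)\one_{\xi\setminus I\text{ not live}}\big]\le C\kappa_{m,k}\vol_m(M)\Lambda^k2^{-n/4}.
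\end{equation}
Since $\Lambda\le n^{3/2}$, the right side tends to zero as $n\to\infty$.

\section{Proof of Theorem \ref{thm:regions}}\label{app:regions}

We assume A3 in normalized form, and constants may now depend on $M$.
For the flat arrangement define
\[
\widetilde R=\beta_0\Big(M\setminus\bigcup_zH_z\Big),\qquad
\widetilde V=\sum_{|I|=m}\#(M\cap H_I).
\]

\begin{proposition}\label{prop:top}
Almost surely, $|\widetilde R-\widetilde V|\le\sum_{|I|<m}\beta(M\cap H_I)$, where $H_\emptyset=\R^d$.
\end{proposition}

\begin{proof}
By Proposition \ref{prop:generic}(a), $M\cap H_I$ is a compact manifold of dimension $m-|I|$ with boundary $\partial M\cap H_I$.
It is finite for $|I|=m$ and empty for $|I|>m$.
Deleting the boundary of a manifold does not change its homology, so we work in $M^\circ=M\setminus\partial M$.

For disjoint $I$ and $J$, put $X(I,J)=(M^\circ\cap H_I)\setminus\bigcup_{z\in J}H_z$.
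If $z\notin I\cup J$, then $X(I\cup\{z\},J)$ is a closed hypersurface in $X(I,J)$, with complement $X(I,J\cup\{z\})$.
Apply B4 and induct on $|J|$.
For $X=M^\circ\setminus\bigcup_zH_z$ this gives
\[
\beta_i(X)\le\sum_I\beta_i(M\cap H_I),\qquad\chi(X)=\sum_I\chi(M\cap H_I).
\]
The case $i=0$ is the required upper bound on $\widetilde R=\beta_0(X)$.
For the lower bound,
\[
\beta_0(X)\ge\chi(X)-\sum_{i\ge1}\beta_{2i}(X)\ge\sum_I\Big(\beta_0(M\cap H_I)-\sum_{i\text{ odd}}\beta_i(M\cap H_I)\Big).
\]
The terms with $|I|=m$ add up to $\widetilde V$, and each other term is at least $-\beta(M\cap H_I)$.
\end{proof}

\begin{proposition}\label{prop:betti}
If $1\le|I|=k<m$, then $\E[\beta(M\cap H_I)\mid\calF]\le Cw_I$.
\end{proposition}

\begin{proof}
Condition on $\calF$.
If $\det G_1=0$, the linear map in \eqref{eq:HI} is not onto, and $H_I$ is almost surely empty.
Otherwise $H_I$ has the law of $\Gamma^{-1}y$, where $y$ is independent of $\Gamma$ and has law $\mathcal N(0,Q^{-1})$.
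The density of $y$ is at most $w_I$.

Write $\Gamma=(\Gamma\Gamma^T)^{1/2}A$.
The rows $v_1,\dots,v_k$ of $A$ form a uniformly random orthonormal frame, independent of $\Gamma\Gamma^T$.
A change of variables gives
\[
\E[\beta(M\cap H_I)\mid\calF]\le w_I\;\E\det(\Gamma\Gamma^T)^{1/2}\int_{\R^k}\E\beta(M\cap A^{-1}y)\,dy.
\]
It remains to show that the last integral is finite.

Let $v_0$ be a uniform unit vector in $\ker A$.
Then $\mathbf v=(v_0,\dots,v_k)$ is uniform on the compact manifold $\mathcal V$ of orthonormal $(k+1)$-frames.
By Sard's theorem and B3, for almost every $(\mathbf v,y)$ the sections $K\cap A^{-1}y$ with $K\in\{M,\partial M\}$ are transversal, and $\beta(M\cap A^{-1}y)$ is at most the total number of critical points of $\langle v_0,\cdot\rangle$ on them.
At such a critical point $x$, some unit combination $\sum_{i=0}^k\lambda_iv_i$ is normal to $K$.
Consider therefore
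\[
\mathcal I_K=\Big\{(x,\mathbf v,\lambda)\in K\times\mathcal V\times S^k:\ \sum_i\lambda_iv_i\perp T_xK\Big\}.
\]
This is the preimage of the unit normal bundle of $K$ under the submersion $(x,\mathbf v,\lambda)\mapsto(x,\sum_i\lambda_iv_i)$ onto $K\times S^{d-1}$.
That bundle is empty or has codimension $\dim K$.
So $\mathcal I_K$ is empty or is a compact manifold, possibly with boundary, of dimension $\dim\mathcal V+k$.

The number of critical points on $K\cap A^{-1}y$ is at most the number of preimages of $(\mathbf v,y)$ under the smooth map
\[
\mathcal I_K\to\mathcal V\times\R^k,\qquad(x,\mathbf v,\lambda)\mapsto(\mathbf v,Ax).
\]
The two manifolds have equal dimension.
By the area formula, the integral of the number of preimages is the integral of the absolute Jacobian over $\mathcal I_K$, which is finite by compactness.
\end{proof}

The two propositions and \eqref{eq:w} give $\E|\widetilde R-\widetilde V|\le C\Lambda^{m-1}$.
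Also $\E\widetilde V\le C\Lambda^m$ by \eqref{eq:w}, \eqref{eq:exact} and \eqref{eq:h}.

We now return to $F$.
The cells cover a dense subset of $M$, by Proposition \ref{prop:generic}(a).
So every component of $M\setminus\calB_F$ contains a component of $\calC\cap M$ for some cell $\calC$.
If $\calC$ is live, then by Proposition \ref{prop:generic}(b) each component of $\calC\cap M$ is a component of $M\setminus\calB_F$.
Apply \eqref{eq:flat} with $I=\emptyset$ and $\phi(\calC,J)=\beta_0(\calC\cap M)$, with and without the factor $\one_{J\text{ live}}$, to obtain
\[
\E[\widetilde R\,\one_{\xi\text{ live}}]\le\E R\le\E\widetilde R.
\]
In particular $\E R\le C\Lambda^m$ for every $L$.
If $L\le2^{n/2}$, then \eqref{eq:sandwich} and \eqref{eq:dead} bound both $\E[\widetilde V\one_{\xi\text{ not live}}]$ and $|\E\widetilde V-\E V_m|$ by $C$.
This proves $|\E R-\E V_m|\le C\Lambda^{m-1}$.

For the lower bound on $R'$ we show that distant points rarely share a cell.

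\begin{proposition}\label{prop:two}
For all $n$, $L$, $p\ge1$ and distinct $x,y\in M$,
\[
\PP(x\text{ and }y\text{ lie in the same cell})\le C(\Lambda|x-y|)^{-p}.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:flat}, this is the probability that $a_z^\xi(x)a_z^\xi(y)>0$ for every $z$.
Let $\ell=\min(L,n)$, and let $\mathcal E$ be the event that this holds in the first $\ell$ layers.
Here let $\Xi_l$ be the indicator matrix of $\xi$ in layer $l$.
The vector of the $a_z^\xi(x)$ in layer $l$ is $\Omega_lv_l(x)$, where the $\Omega_l$ are independent standard Gaussian matrices and
\[
v_1(x)=(x,1),\qquad v_{l+1}(x)=\big(\sqrt{2/n}\;\Xi_l\Omega_lv_l(x),\,1\big).
\]
Let $\theta_l$ be the angle between $v_l(x)$ and $v_l(y)$.
Given the earlier layers, no neuron of layer $l$ separates $x$ from $y$ with probability $(1-\theta_l/\pi)^n\le e^{-n\theta_l/\pi}$.
Successive conditioning gives
\begin{equation}\label{eq:super}
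\E[\one_{\mathcal E}e^\Theta]\le1,\qquad\Theta=\frac n\pi\sum_{l\le\ell}\theta_l.
\end{equation}

Put $q_l(x)=|v_l(x)|^2$ and $\delta_l=|v_l(x)-v_l(y)|^2$.
Let $r_l$ be the squared distance from $v_l(x)$ to the span of $v_l(x)-v_l(y)$.
Computing the area of a parallelogram in two ways gives
\[
\theta_l^2\ge\sin^2\theta_l=\frac{\delta_lr_l}{q_l(x)q_l(y)}.
\]
The last coordinate of $v_l(x)-v_l(y)$ is zero. Therefore
\[
q_{l+1}(x)=X_lq_l(x)+1,\qquad\delta_{l+1}=X_l'\delta_l,\qquad r_{l+1}=X_l''r_l+1,
\]
where each of $(X_l)$, $(X_l')$ and $(X_l'')$ is a chain, and likewise for $q_l(y)$.
The initial values satisfy $q_1\le C$, $\delta_1=|x-y|^2$ and $r_1\ge1$.
It follows that
\[
q_l(x)\le C\sum_{j=1}^lX_j\cdots X_{l-1},\qquad
\frac1{r_l}\le\frac1{\sum_{j=1}^lX_j''\cdots X_{l-1}''}\le\frac1{l^2}\sum_{j=1}^l\frac1{X_j''\cdots X_{l-1}''}.
\]
Let $\calA$ be the event that $X_l',X_l''\ge\frac12$ for all $l<\ell$.
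For $l\le\ell$ and every $p$, Proposition \ref{prop:chain} gives
\[
\|q_l(x)\|_p+\|q_l(y)\|_p\le Cl,\qquad\|\one_\calA/\delta_l\|_p\le C|x-y|^{-2},\qquad\|\one_\calA/r_l\|_p\le C/l.
\]
By H\"older's inequality, $\|\one_\calA/\theta_l\|_p\le C\sqrt l/|x-y|$.
Since $1/\Theta\le\pi n^{-1}\ell^{-2}\sum_{l\le\ell}1/\theta_l$, we obtain $\|\one_\calA/\Theta\|_p\le C/(\Lambda|x-y|)$ for every $p$.
Now \eqref{eq:super}, Cauchy--Schwarz and $e^{-t}\le Ct^{-2p}$ give
\[
\PP(\mathcal E\cap\calA)\le\E[\one_\calA e^{-\Theta}]^{1/2}\le C\|\one_\calA/\Theta\|_{2p}^p\le C(\Lambda|x-y|)^{-p}.
\]
Finally $\PP(\calA^c)\le Ce^{-cn}$, which obeys the same bound because $\Lambda|x-y|\le n^{3/2}d_M$.
\end{proof}

Since $M$ is compact, its intersection with a Euclidean ball of radius $r$ has volume at most $Cr^m$.
Integrating Proposition \ref{prop:two} with $p=m+1$ therefore gives
\[
\E\sum_{\text{cells }\calC}\vol_m(\calC\cap M)^2\le\int_M\int_M\min\big(1,C(\Lambda|x-y|)^{-m-1}\big)\,dx\,dy\le C\Lambda^{-m}.
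\]
By \eqref{eq:flat}, a fixed point lies in a live cell with probability $\PP(\xi\text{ live})\ge1-2^{-n/2}\ge1/4$.
At most $R'$ live cells meet $M$, by Proposition \ref{prop:generic}(b).
Cauchy--Schwarz now yields
\[
\frac{\vol_m(M)^2}{16}\le\Big(\E\sum_{\text{live cells }\calC}\vol_m(\calC\cap M)\Big)^2\le\E R'\cdot C\Lambda^{-m}.
\]
This is the remaining inequality. \qed

\section{Proof of Theorem \ref{thm:dist}}\label{app:dist}

Assume A2 and let $0<t<d_M$.
If $D(x)\le t$, then the closed Euclidean ball of radius $t$ around $x$ is not contained in a cell.
By \eqref{eq:flat}, the latter event has the same probability as the event that some $H_z$ meets this ball.

Use \eqref{eq:HI} with $I=\{z\}$.
Given $\calF$ and $W^1$, the set $H_z$ meets the ball exactly when $\eta$ lies in a certain interval of length $2t|U_1^TW^1|$.
The density of $\eta$ is at most $\sqrt2\Cb/\sqrt S$, and $\E[|U_1^TW^1|^2\mid\calF]=2G_1$.
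Therefore, by \eqref{eq:w},
\[
\PP(D(x)\le t)\le4\Cb t\sum_z\E w_{\{z\}}\le C_1\Cb\Lambda t,
\]
with $C_1$ depending only on $\mu$.
For $t=\min(d_M/2,1/(2C_1\Cb\Lambda))$ we get $\E D(x)\ge t/2$, which is the lower bound.

Now assume A3, normalized, and $L\le2^{n/2}$.
As $D(x)\le d_M$, we may again take $t<d_M$.
Some point of $M$ is at geodesic distance at least $d_M/2$ from $x$, so by connectedness there is $y\in M$ with $\dist_M(x,y)=t/2$.
Geodesic and Euclidean distances on $M$ are comparable, so $|x-y|\ge ct$.

Suppose that $x$ lies in a live cell and $D(x)>t$.
A path in $M$ of length less than $t$ from $x$ to $y$ then avoids $\calB_F$.
By Proposition \ref{prop:generic}(b), $y$ lies in the same cell as $x$.
Proposition \ref{prop:two} gives
\[
\PP(D(x)>t)\le2^{-n/2}+C(\Lambda t)^{-p}\le C'(\Lambda t)^{-p},
\]
where we used $\Lambda t\le n^{3/2}d_M$.
Integrating $\min(1,C'(\Lambda t)^{-2})$ over $t$ gives $\E D(x)\le C/\Lambda$. \qed

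\section{Proof of Theorem \ref{thm:const}}\label{app:const}

In both parts $L\le2^{n/2}$ for large $n$.
By \eqref{eq:sandwich}, \eqref{eq:exact} and \eqref{eq:dead},
\begin{equation}\label{eq:start}
\E V_k=\sum_{|I|=k}\E\Big[w_I\int_Mh_x(Q)\,dx\Big]+o(1).
\end{equation}
This quantity has order $\Lambda^k$ by Theorem \ref{thm:density}.
In particular, Theorem \ref{thm:regions} gives $\E R\sim\E V_m$.

\subsection{Depth Below the Width}

Let $L=o(n)$.
Choose any set $I=I(n)$ of $k$ neurons, and let $\Delta=\mathrm{diag}(l_1,\dots,l_k)$.
By Propositions \ref{prop:chain}(c) and \ref{prop:w}, each of
\[
\pi_i(G_1),\qquad(G_1)_{ii},\qquad\frac1{l_i}\sum_{j\le l_i}\pi_i(G_j),\qquad\frac{S_{ii}}{l_i}
\]
tends to one in $L^2$.
By \eqref{eq:pivot}, the pivot $\pi_i(\Delta^{-1/2}S\Delta^{-1/2})=\pi_i(S)/l_i$ lies between the last two.
If the diagonal entries and the pivots of a positive semidefinite matrix tend to one, then its Cholesky factor tends to $\Id$.
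So $G_1\to\Id$ and $\Delta^{-1/2}S\Delta^{-1/2}\to\Id$ in probability.
Since $\Delta\succeq\Id$, it follows that
\[
w_I\sqrt{\det\Delta}\to1,\qquad Q-\Delta^{-1}\to0
\]
in probability.
The first convergence also holds in $L^1$, because \eqref{eq:w} bounds the sequence in $L^2$.

The function $(x,Q)\mapsto h_x(Q)$ is continuous and positive on the compact set $M\times\{0\preceq Q\preceq\Id\}$.
Also $\psi_{l_1,\dots,l_k}(x)=h_x(\Delta^{-1})/\sqrt{\det\Delta}$.
Hence
\[
\E\Big[w_I\int_Mh_x(Q)\,dx\Big]=(1+o(1))\int_M\psi_{l_1,\dots,l_k}(x)\,dx.
\]
The error is uniform in $I$, since the sequence $I(n)$ was arbitrary.
The function $\psi$ is symmetric in its indices, and there are $n^k(1+O(1/n))$ ordered tuples of distinct neurons with prescribed layers.
Substituting in \eqref{eq:start} proves (a).

\subsection{The Transition}

Let $k=1$, and let $z$ be a neuron in layer $l$.
The chain in Proposition \ref{prop:w} now consists of independent copies of
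\[
X=\frac2n\sum_{i=1}^n\epsilon_ig_i^2,
\]
where the $\epsilon_i$ are fair bits and the $g_i$ are standard Gaussians, all independent.
We have $\E X=1$, $\mathrm{Var}\,X=5/n$, and $Q=w_{\{z\}}^2=Y_l$.

The definition of $h$ gives $|h_x(Y_l)-\kappa_{m,1}|\le CY_l$.
Proposition \ref{prop:chain}(b) gives $n\sum_l\E Y_l^{3/2}\le Cn$, which is $o(\Lambda)$ because $L\to\infty$.
So \eqref{eq:start} becomes
\begin{equation}\label{eq:k1}
\E V_1=\kappa_{m,1}\vol_m(M)\;n\sum_{l\le L}\E Y_l^{1/2}+o(\Lambda).
\end{equation}

\begin{proposition}\label{prop:limit}
If $n\to\infty$ and $l/n\to t\in[0,\infty)$, then $\sqrt l\;\E Y_l^{1/2}\to e^{-5t/8}$.
\end{proposition}

\begin{proof}
The case $t=0$ was proved in the previous subsection, so let $t>0$.
Reversing the order of the independent factors shows that $1/(nY_l)$ has the law of $\frac1n\sum_{j=0}^{l-1}(X_1\cdots X_j)^{-1}$.
By \eqref{eq:low}, replacing each $X_i$ by $\max(X_i,\frac12)$ changes this with probability tending to zero.
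We have
\[
\log\max(X,\tfrac12)=(X-1)-\tfrac12(X-1)^2+O(|X-1|^3).
\]
This variable thus has mean $-5/(2n)+O(n^{-3/2})$, variance $5/n+O(n^{-3/2})$ and fourth moment $O(n^{-2})$.
The functional central limit theorem for triangular arrays gives the convergence in law
\[
\frac1{nY_l}\ \Longrightarrow\ \int_0^te^{\sqrt5B_s+5s/2}\,ds\ \overset{\text{law}}=\ \frac45\int_0^Te^{2(B_u+u)}\,du,\qquad T=\frac{5t}4.
\]
By the Cameron--Martin formula, time reversal and B5, in this order,
\[
\E\Big(\int_0^Te^{2(B_u+u)}du\Big)^{-1/2}
=e^{-T/2}\,\E\big[e^{B_T}A_T^{-1/2}\big]
=e^{-T/2}\,\E A_T^{-1/2}
=\frac{e^{-T/2}}{\sqrt T}.
\]
The variables $(nY_l)^{1/2}$ are bounded in $L^2$ by Proposition \ref{prop:chain}(b), so their means converge.
Thus $\sqrt n\,\E Y_l^{1/2}\to t^{-1/2}e^{-5t/8}$, as required.
\end{proof}

Fix $K\ge1$.
By compactness, Proposition \ref{prop:limit} gives $\E Y_l^{1/2}=(1+o(1))\,l^{-1/2}e^{-5l/(8n)}$ uniformly for $l\le Kn$.
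Layers with $l>Kn$ occur only when $\Lambda=n^{3/2}$.
By Proposition \ref{prop:chain}(b) they contribute at most $Ce^{-cK}\Lambda$ to \eqref{eq:k1}.
Letting $n\to\infty$ and then $K\to\infty$, we obtain
\[
n\sum_{l\le L}\E Y_l^{1/2}
=n\sum_{l\le L}\frac{e^{-5l/(8n)}}{\sqrt l}+o(\Lambda)
=n^{3/2}\int_0^{L/n}\frac{e^{-5t/8}}{\sqrt t}\,dt+o(\Lambda),
\]
since replacing the decreasing sum by the integral costs $O(n)$.
The integral equals $\sqrt{8\pi/5}\,\erf(\sqrt{5L/(8n)})$.
Together with \eqref{eq:k1} this proves (b). \qed

\end{document}
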